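# Diffusion Networks on Surfaces: Hearing the Shape in Every Genus but One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many learning problems take a curved surface as their input. A standard architecture for such problems starts from the heat kernel signature and alternates heat diffusion with point-wise nonlinearities. The architecture is invariant to isometries, but it has not been known whether it can tell all non-isometric surfaces apart. In this paper, we settle this question for smooth closed orientable surfaces of every genus. If the genus is different from one, networks with four diffusion layers determine the surface up to isometry, and networks with five layers also determine a point on it up to symmetry. No genericity, analyticity or spectral assumption is needed. These networks are therefore universal approximators of intrinsic functions. In genus one the statement is false: we construct two non-isometric analytic tori that no network of any depth distinguishes. We further show that failure can only occur on tori whose geodesic flow has a rational first integral.

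**Index Terms**—Geometric deep learning, expressive power, heat kernel signature, universal approximation

## I. Introduction

Neural networks on surfaces are widely used for shape classification, segmentation and correspondence [1]. In many of these tasks the answer depends only on the intrinsic geometry of the shape. Heat diffusion is a convenient way to respect this invariance, since it requires neither coordinates nor a particular mesh. DiffusionNet [2] is a prominent example. Its intrinsic version reads the heat kernel signature [3] at every point and processes it with learned diffusions and point-wise perceptrons.

An invariant architecture can approximate all continuous invariant functions only if it is *complete*, meaning that it separates all inputs that are not equivalent. On graphs, this architecture is incomplete. Two strongly regular graphs with the same parameters have the same constant signature, and every later layer stays constant. On surfaces there are similar reasons for doubt. Non-isometric closed surfaces can have the same spectrum [4], and points of non-congruent planar domains can have the same signature [5]. To our knowledge, it has been open whether nonlinear diffusion layers remove such ambiguities.

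In this work, we show that the architecture is complete on closed orientable surfaces of a given genus exactly when that genus is not one. The proof has three steps. We first show that two diffusion layers can evaluate a feature at the end of a geodesic shot along the gradient of another feature. This lets the network recover the universal cover of the surface. We then recover the covering group from the exponentially small terms of the signature. The last step can fail only on special tori, and we give tori on which it does fail.

The closest earlier results concern the signature alone. Sun, Ovsjanikov and Guibas [3] prove that a given homeomorphism preserving the signature is an isometry, provided that the spectra are simple. Wyman and Xi [6] prove that the signature separates the points of one manifold when the metric is generic. Wang, Wyman and Xi [7] show that a surface with constant signature is homogeneous, and they read the lengths of geodesic loops from the signature on hyperbolic surfaces. Our result compares arbitrary metrics and needs no given correspondence. The complete spectral invariants of [8], [9] use eigenfunctions or the full two-point heat kernel, which the network does not receive. On the side of networks, [2] shows that diffusion layers express radially symmetric convolutions, [10] proves universality for several random graph models, and [11] bounds the power of spectral invariant graph networks. Algebras of functions preserved by the Laplacian are related to equidistant partitions in [12], and we use a relation of this kind.

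Section II fixes the notation. Section III defines the networks and shows that they can follow geodesics. Section IV establishes completeness and universality, and Section V gives the counterexamples. Section VI concludes, and the longer proofs are in the Appendix.

## II. Heat Diffusion on Surfaces

### A. Preliminary Definitions

A *surface* $\mathcal M$ is a compact, connected, orientable, two-dimensional $C^\infty$ Riemannian manifold without boundary. We write $d$ for its distance, $K$ for its Gauss curvature and $\exp$ for its exponential map. Its Riemannian universal cover is $\pi:\widetilde{\mathcal M}\to\mathcal M$. Isometries between surfaces may reverse orientation.

The Laplace–Beltrami operator is $\mathcal L=-\operatorname{div}\nabla$. The heat semigroup $e^{-t\mathcal L}$ has a smooth kernel $k_t(x,y)$ for $t>0$. It is a contraction in the supremum norm, and $e^{-t\mathcal L}f$ converges to the mean of $f$ as $t\to\infty$.

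### B. Signatures and Filters

Let $(\lambda_i,\phi_i)$ be the eigenvalues and orthonormal eigenfunctions of $\mathcal L$.

**Definition 1 (Heat kernel signature [3]).** The signature of $x\in\mathcal M$ at time $t>0$ is
$$s_t(x)=k_t(x,x)=\sum_i e^{-t\lambda_i}|\phi_i(x)|^2. \tag{1}$$

The classical short-time expansion, which is uniform in $x$, reads
$$4\pi t\,s_t(x)=1+\tfrac13K(x)\,t+O(t^2). \tag{2}$$

A function $m:[0,\infty)\to\mathbb C$ with compact support defines the filter $m(\mathcal L)f=\sum_i m(\lambda_i)\langle f,\phi_i\rangle\phi_i$. We will approximate such filters by the finite impulse response manifold filters of [13], which have the form
$$f\mapsto\sum_{k=0}^{n}h_k\,e^{-k\mathcal L}f. \tag{3}$$

## III. Diffusion Networks

A *perceptron* is a network with one hidden layer, biases and a fixed continuous non-polynomial activation. Perceptrons approximate continuous maps uniformly on compact sets [14].

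**Definition 2 (Diffusion network).** A diffusion network of depth $L$ computes
$$u_0=\sigma_0(s_{t_1},\dots,s_{t_F}),\qquad u_l=\sigma_l\Big(\big(e^{-\tau_{lq}\mathcal L}u^q_{l-1}\big)_q\Big),\quad 1\le l\le L. \tag{4}$$
Here $u_l^q$ is the $q$-th channel of $u_l$, the times satisfy $t_i>0$ and $\tau_{lq}\ge0$, and the perceptrons $\sigma_l$ act point-wise. The output is the scalar $\Phi(\mathcal M,x)=u_L(x)$. A *pooled network* of depth $L$ applies a perceptron to the means over $\mathcal M$ of finitely many such outputs.

The parameters do not depend on the surface, and the widths are arbitrary. A channel with $\tau_{lq}=0$ is a skip connection. This is the intrinsic DiffusionNet without its gradient features. Its outputs are invariant under isometries.

To compare surfaces $\mathcal M$ and $\mathcal M'$, which may be two copies of one surface, we run each network on the disjoint union $\mathcal N=\mathcal M\sqcup\mathcal M'$.

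**Definition 3 (Features).** The space $\mathcal A_l$ is the uniform closure in $C(\mathcal N)$ of the outputs of depth $l$. We write $x\sim_l x'$ if $g(x)=g(x')$ for all $g\in\mathcal A_l$. A complex function belongs to $\mathcal A_l$ if its real and imaginary parts do.

Diffusion averages over all directions. Combined with products, however, it can transport information in a single direction over any distance.

**Proposition 1.** *Let $f\in\mathcal A_l$ and $g\in\mathcal A_{l+1}$ be smooth and real. Then the function*
$$x\mapsto g\big(\exp_x\nabla f(x)\big) \tag{5}$$
*belongs to $\mathcal A_{l+2}$.*

*Proof.* See Appendix A. ∎

## IV. Completeness and Universality

### A. From Features to the Universal Cover

By (2), the curvature is a feature. Proposition 1 therefore lets a network read the curvature along geodesics, and in dimension two this determines the universal cover. We call an isometry $\Psi:\widetilde{\mathcal M}\to\widetilde{\mathcal M}'$ *signature preserving* if $s'_t\circ\pi'\circ\Psi=s_t\circ\pi$ for all $t>0$.

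**Proposition 2.** *(i) If all pooled networks of depth four agree on $\mathcal M$ and $\mathcal M'$, there is a signature preserving isometry $\Psi:\widetilde{\mathcal M}\to\widetilde{\mathcal M}'$.*

*(ii) If $x\in\mathcal M$ and $x'\in\mathcal M'$ satisfy $x\sim_5x'$, there is such an isometry that maps a lift of $x$ to a lift of $x'$.*

*Proof.* See Appendix B. ∎

### B. From the Universal Cover to the Surface

The universal cover does not determine the surface. All hyperbolic surfaces share one cover, for instance, and a network that reads only curvature is constant on them. The signature contains more information, because it also records the heat that returns along non-contractible loops. This information suffices outside the following class.

**Definition 4 (Exceptional torus).** A surface is exceptional if it is a torus, it is foliated by closed geodesics, and its geodesic flow has a rational first integral. By the latter we mean a quotient of two homogeneous polynomials of equal degree in the velocity, with smooth coefficients. The quotient must be non-constant on every tangent plane and constant along geodesics wherever it is defined.

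**Proposition 3.** *Let $\Psi:\widetilde{\mathcal M}\to\widetilde{\mathcal M}'$ be a signature preserving isometry. Then either $\Psi$ descends to an isometry $\mathcal M\to\mathcal M'$, or both surfaces are exceptional.*

*Proof.* See Appendix C. ∎

Propositions 2 and 3, together with the invariance of the networks, give our main result.

**Theorem 1 (Completeness).** *Let $\mathcal M$ be a surface that is not exceptional, for example any surface of genus different from one. Let $\mathcal M'$ be any surface.*

*(i) All pooled networks of depth four agree on $\mathcal M$ and $\mathcal M'$ if and only if the two surfaces are isometric.*

*(ii) We have $\Phi(\mathcal M,x)=\Phi(\mathcal M',x')$ for all networks of depth five if and only if an isometry $\mathcal M\to\mathcal M'$ maps $x$ to $x'$.*

In particular, the networks distinguish all non-isometric isospectral surfaces of genus at least two. The theorem also covers generic tori, because a generic metric has only countably many closed geodesics [15].

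### C. Universal Approximation

A *compact family* consists of finitely many underlying smooth surfaces, each with a set of metrics that is compact in the $C^\infty$ topology.

**Theorem 2 (Universality).** *Consider a compact family with no exceptional member. Every continuous isometry-invariant function $T(\mathcal M,x)$ on this family is a uniform limit of networks of depth five. Every continuous isometry-invariant function $T(\mathcal M)$ is a uniform limit of pooled networks of depth four.*

*Proof.* For fixed $t>0$, the heat kernel is jointly continuous in the metric and the two points. Network outputs are therefore continuous on the compact space of pairs $(\mathcal M,x)$. Networks can be run in parallel, and the last perceptron can approximate any continuous map. The uniform closure of the outputs of depth five is thus a closed algebra containing the constants. By the Stone–Weierstrass theorem, it contains every continuous function that agrees on any two pairs on which all outputs agree. Theorem 1(ii) shows that $T$ is such a function. The pooled statement follows in the same way from Theorem 1(i). ∎

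## V. Counterexamples in Genus One

The exception in Theorem 1 cannot be removed. Let $\varphi(x)=\cos x+\sin2x$ and $c\in\{1,2\}$. On $\mathbb R^2$, consider the Liouville metric
$$\rho(x,y)\,(dx^2+dy^2),\qquad \rho(x,y)=7+\varphi(x)+c\,\varphi(y). \tag{6}$$
It is positive and real analytic, and it descends to the tori
$$\mathcal M_\pm=\mathbb R^2/\Gamma_\pm,\qquad \Gamma_\pm=2\pi\{(m,n)\in\mathbb Z^2:\ m\pm2n\equiv0 \bmod 5\}. \tag{7}$$

**Theorem 3.** *(i) For $c=2$, the tori $\mathcal M_+$ and $\mathcal M_-$ are not isometric. Yet every network of every depth satisfies $\Phi(\mathcal M_+,z)=\Phi(\mathcal M_-,z)$ for all $z\in\mathbb R^2$, and all pooled networks agree.*

*(ii) For $c=1$, every network has the same output at the points $(x,y)$ and $(y,x)$ of $\mathcal M_+$. Yet no isometry of $\mathcal M_+$ maps one to the other when $x-y\notin2\pi\mathbb Z$.*

*Proof.* See Appendix D. ∎

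The proof shows that both signatures are pulled back from one function on $\mathbb R^2/2\pi\mathbb Z^2$. Part (i) therefore persists if we add any layers that commute with pullback by orientation-preserving Riemannian coverings. These include the gradient features of [2].

## VI. Conclusion

We have determined in which genera diffusion networks with heat kernel signature inputs are complete. Outside genus one they are complete and universal at a fixed depth. In genus one they are complete for generic metrics, but they fail at every depth on certain Liouville tori. We have not classified which exceptional tori are ambiguous, and we make no claim about the smallest sufficient depth or the required width. Non-orientable surfaces and surfaces with boundary are not covered.

## Appendix

### A. Proof of Proposition 1

We begin with the basic properties of the feature spaces.

**Lemma 1.** *The following hold for every $l\ge0$.*

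*(a) A continuous function of finitely many elements of $\mathcal A_l$ lies in $\mathcal A_l$. Smooth elements are dense in $\mathcal A_l$. Moreover, $e^{-t\mathcal L}\mathcal A_l\subset\mathcal A_{l+1}$ for all $t\ge0$.*

*(b) We have $s_t,K\in\mathcal A_0$. If $f,g\in\mathcal A_l$ are smooth, then $\mathcal Lf$ and $\langle\nabla f,\nabla g\rangle$ lie in $\mathcal A_{l+1}$.*

*(c) If $m$ has compact support, then $m(\mathcal L)\mathcal A_l\subset\mathcal A_{l+1}$.*

*(d) Every class $C$ of $\sim_l$ is the zero set of a non-negative function $\varrho_C\in\mathcal A_l$. If $x\sim_{l+1}x'$, then $d(x,C)=d(x',C)$.*

*Proof.* (a) For the first claim, run the networks in parallel and choose a new last perceptron. For the second, replace the zero times in the last layer by small positive times, and replace the last perceptron by a polynomial. The third follows from (4) and the contraction property.

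(b) The first claim follows from (2). For the others, use the uniform limit $\mathcal Lf=\lim_{t\to0}(f-e^{-t\mathcal L}f)/t$ and the identity
$$2\langle\nabla f,\nabla g\rangle=f\mathcal Lg+g\mathcal Lf-\mathcal L(fg).$$

(c) The spectrum of $e^{-\mathcal L}$ accumulates only at zero. The function $z\mapsto m(-\log z)/z$ vanishes near zero, so on this spectrum it is a uniform limit of polynomials $p_n$. Since $e^{-\mathcal L}$ is bounded from $L^2$ to $C(\mathcal N)$, the functions $e^{-\mathcal L}p_n(e^{-\mathcal L})f$ converge uniformly to $m(\mathcal L)f$. They have the form (3), so they lie in $\mathcal A_{l+1}$.

(d) Take a dense sequence $(g_i)$ in $\mathcal A_l$ and set $\varrho_C=\sum_i2^{-i}\min(1,|g_i-g_i(C)|)$. Varadhan's formula [16], [17] states that $-4t\log k_t(x,y)\to d(x,y)^2$ uniformly on each component. Consequently, for $\epsilon>0$,
$$\lim_{t\to0}-4t\log\big[e^{-t\mathcal L}(\epsilon-\varrho_C)_+\big](x)=d\big(x,\{\varrho_C<\epsilon\}\big)^2,$$
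where both sides may be infinite. The function in brackets lies in $\mathcal A_{l+1}$, so the limit is the same at $x$ and $x'$. Letting $\epsilon\to0$ proves the claim. ∎

We use three standard facts about semiclassical pseudodifferential operators on a closed manifold [18, Chs. 4, 11, 14, 15], [19, Sec. 3]. All operators below are compactly microlocalized, and we identify vectors with covectors.

1. For smooth compactly supported $\chi$, the operator $\chi(h^2\mathcal L)$ is pseudodifferential with principal symbol $\chi(|\xi|^2)$.
2. (Egorov's theorem.) If $B$ has principal symbol $b$, then $e^{ih\mathcal L/2}Be^{-ih\mathcal L/2}$ is pseudodifferential up to an error $O(h^\infty)$ in the $L^2$ operator norm. Its principal symbol is $b$ composed with the time-one geodesic flow.
3. (Stationary phase.) If $B$ has principal symbol $b$ and $f$ is smooth and real, then $e^{-if/h}B(e^{if/h})=b(x,\nabla f(x))+O(h)$ uniformly in $x$.

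Choose a real cutoff $\chi$ equal to one on $[0,\max|\nabla f|^2]$, and set
$$m_h(\lambda)=\chi(h^2\lambda)e^{-ih\lambda/2},\qquad B_h=\overline{m_h}(\mathcal L)\;g\;m_h(\mathcal L).$$
We have $e^{if/h}\in\mathcal A_l$, so Lemma 1 gives $g\,m_h(\mathcal L)e^{if/h}\in\mathcal A_{l+1}$. A second application gives
$$e^{-if/h}B_h(e^{if/h})\in\mathcal A_{l+2}. \tag{8}$$

By facts 1 and 2, $B_h$ is pseudodifferential with principal symbol $\chi(|\xi|^2)^2g(\exp_x\xi)$, up to an $O(h^\infty)$ error on $L^2$. Let $\chi_1$ be a cutoff equal to one on the support of $\chi$. Then $B_h=\chi_1(h^2\mathcal L)B_h$, and $\chi_1(h^2\mathcal L)$ has norm $O(h^{-2})$ from $L^2$ to $C(\mathcal N)$ by the Sobolev embedding. The error can therefore be taken to be $O(h^\infty)$ from $L^2$ to $C(\mathcal N)$, with the same principal symbol. By fact 3, the function in (8) converges uniformly to (5) as $h\to0$. Since $\mathcal A_{l+2}$ is closed, the proposition follows. ∎

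### B. Proof of Proposition 2

We rely on the solution of Ambrose's problem in dimension two.

**Theorem 4 (Hebda [20], Itoh [21]).** *Let $S$ and $S'$ be complete, simply connected, smooth two-dimensional Riemannian manifolds. Let $A:T_pS\to T_{p'}S'$ be a linear isometry such that $K(\exp_pv)=K'(\exp_{p'}Av)$ for all $v\in T_pS$. Then there is an isometry $\Psi:S\to S'$ with $\Psi(p)=p'$ and $d\Psi_p=A$.*

Under either hypothesis of the proposition, every $g\in\mathcal A_4$ has the same mean on $\mathcal M$ and $\mathcal M'$. In (ii), this follows by letting $t\to\infty$ in $e^{-t\mathcal L}g(x)=e^{-t\mathcal L}g(x')$. Hence every class $C$ of $\sim_4$ meets both surfaces. Otherwise, for small $\epsilon$, the function $(\epsilon-\varrho_C)_+$ would vanish on one surface and have positive mean on the other.

Suppose first that every $s_t$ has zero gradient on $\mathcal N$. Then $s_t$ and $K$ are constant on all of $\mathcal N$. The two covers are the same homogeneous space form, and both claims follow. From now on we assume that some $s_t$ has a non-zero gradient somewhere.

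Call $y\in\mathcal M$ and $y'\in\mathcal M'$ *$j$-matched* if an isometry $\Psi$ of the covers maps a lift of $y$ to a lift of $y'$ and satisfies $\pi(p)\sim_j\pi'(\Psi p)$ for all $p$. Such an isometry is signature preserving.

**Lemma 2.** *There are $j\in\{1,3\}$ and a non-empty open union $U$ of classes of $\sim_j$ with the following property. If $y\in U\cap\mathcal M$, $y'\in\mathcal M'$ and $y\sim_4y'$, then $y$ and $y'$ are $j$-matched.*

*Proof. Case 1: some smooth $f_1,f_2\in\mathcal A_2$ have independent gradients at some point.* Let $U$ be the set on which these gradients are independent. Their Gram matrix has entries in $\mathcal A_3$, so $U$ is an open union of classes of $\sim_3$. For the same reason, the rule $A\nabla f_i(y)=\nabla f_i(y')$ defines a linear isometry.

Apply Proposition 1 to all linear combinations $f$ of $f_1,f_2$ and to all smooth $g\in\mathcal A_3$. We obtain
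$$\exp_yv\sim_3\exp_{y'}Av\qquad\text{for all }v\in T_y\mathcal M.$$
In particular, the curvatures at these points agree. Theorem 4 gives an isometry of the covers with $\Psi\circ\exp=\exp\circ A$ at the chosen lifts. The exponential map is onto, so $y$ and $y'$ are $3$-matched.

*Case 2: the gradients of any two smooth elements of $\mathcal A_2$ are everywhere dependent.* Choose $f=s_t$ such that $U=\{\nabla f\ne0\}$ is non-empty. Since $|\nabla f|^2\in\mathcal A_1$, this set is an open union of classes of $\sim_1$.

Let $c$ and $c'$ be the components of $U\cap\{f=f(y)\}$ through $y$ and $y'$. Every smooth element of $\mathcal A_2$ is constant on each of them, and the two constants agree because $y\sim_2y'$. In particular, $|\nabla f|$ equals one positive constant $\alpha$ on both. The two curves are therefore closed subsets of $\mathcal N$, hence circles. Parametrize them periodically by arc length $\theta\in\mathbb R$, starting at $y$ and $y'$. Define
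$$E(r,\theta)=\exp_{c(\theta)}(r\nabla f/\alpha),\qquad (r,\theta)\in\mathbb R^2,$$
and define $E'$ in the same way from $c'$.

For smooth $g\in\mathcal A_1$, the function $g(\exp(r\nabla f/\alpha))$ is a smooth element of $\mathcal A_2$ by Proposition 1. It follows that
$$E(r,\theta)\sim_1E(r,0)\sim_1E'(r,\theta)\qquad\text{for all }r,\theta. \tag{9}$$

The metric pulled back by $E$ is $dr^2+w^2d\theta^2$, where $w$ solves the Jacobi equation
$$\partial_r^2w+(K\circ E)\,w=0,\qquad w|_{r=0}=1.$$
The initial slope is the geodesic curvature of $c$. Taking the trace of the Hessian of $f$ on $c$ gives
$$\alpha\,\partial_rw|_{r=0}=-\mathcal Lf-\partial_r^2(f\circ E)|_{r=0}.$$
By (9), the equation and its initial data are independent of $\theta$ and are the same for $E'$. Hence both maps pull the metric back to $dr^2+w(r)^2d\theta^2$, with the same function $w$.

If $w$ has no zero, this is a complete metric on $\mathbb R^2$. The local isometries $E$ and $E'$ are then universal coverings, and (9) shows that $y$ and $y'$ are $1$-matched.

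If $w(r_1)=0$, then $E(r_1,\cdot)$ is a single point $p$, and $\partial_rw(r_1)\ne0$. The unit vector $\partial_rE(r_1,\theta)\in T_p\mathcal M$ rotates with constant speed $|\partial_rw(r_1)|$. The same holds for $E'$ at a point $p'$. There is thus a linear isometry $A$ with $A\,\partial_rE(r_1,\theta)=\partial_rE'(r_1,\theta)$ for all $\theta$. By (9), $\exp_pv\sim_1\exp_{p'}Av$ for all $v$. Theorem 4 gives an isometry of the covers that carries a lift of $E$ to a lift of $E'$. These lifts are onto, so $y$ and $y'$ are again $1$-matched. ∎

Part (i) follows from Lemma 2, since every class of $\sim_4$ meets both surfaces. Part (ii) also follows if $x\in U$.

Suppose that $x\notin U$, and fix a class $C\subset U$ of $\sim_j$. Lemma 1(d) gives $d(x,C)=d(x',C)=:D>0$. Let $\eta:[0,D]\to\mathcal M$ be a shortest unit-speed geodesic from $C$ to $x$, and choose $\delta\in(0,D)$ with $z=\eta(\delta)\in U$. Applying Lemma 1(d) to the class of $z$ under $\sim_4$, we find $z'\in\mathcal M'$ with
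$$z'\sim_4z,\qquad d(z',x')\le D-\delta.$$

Let $\Psi$ be an isometry that $j$-matches $z$ and $z'$. Lift $\eta$ through the matched lift of $z$, apply $\Psi$, and project to $\mathcal M'$. The resulting geodesic $\eta'$ satisfies $\eta'(0)\in C$ and $\eta'(\delta)=z'$. Follow $\eta'$ up to $z'$ and continue by a shortest path to $x'$. This path joins $C$ to $x'$ and has length at most $D=d(x',C)$. It is therefore an unbroken geodesic of length $D$, which forces $\eta'(D)=x'$. Thus $\Psi$ maps a lift of $x$ to a lift of $x'$. ∎

### C. Proof of Proposition 3

Use $\Psi$ to identify both covers with one manifold $S$, and let $\tilde k_t$ be its heat kernel. The covering groups $\Gamma$ and $\Gamma'$ act on $S$ freely, properly and cocompactly by orientation-preserving isometries. If $\Gamma=\Gamma'$, then $\Psi$ descends. We therefore assume that their symmetric difference $\mathcal D$ is non-empty. Then $S$ is diffeomorphic to a plane and both groups are torsion free.

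Set $\epsilon_\gamma=1$ on $\Gamma\setminus\Gamma'$ and $\epsilon_\gamma=-1$ on $\Gamma'\setminus\Gamma$. The lifted signature of $\mathcal M$ is $\sum_{\gamma\in\Gamma}\tilde k_t(p,\gamma p)$, and likewise for $\mathcal M'$. Cancelling the common terms gives
$$\sum_{\gamma\in\mathcal D}\epsilon_\gamma\,\tilde k_t(p,\gamma p)=0\qquad\text{for all }p\in S,\ t>0. \tag{10}$$

We use two known estimates on the universal cover of a closed surface. First, for every $\beta>4$ and $t\le1$, we have [22]
$$\tilde k_t(p,q)\le C_\beta\,t^{-1}e^{-d(p,q)^2/(\beta t)}. \tag{11}$$
Second, if $q$ is not in the cut locus of $p$ and $r=d(p,q)>0$, then [17]
$$\lim_{t\to0}4\pi t\,e^{r^2/(4t)}\tilde k_t(p,q)=\big(r/J_0(r)\big)^{1/2}. \tag{12}$$
Here $J_0$ solves $J_0''+KJ_0=0$ along the shortest geodesic, with $J_0(0)=0$ and $J_0'(0)=1$.

*Step 1: axes of the shortest elements.* Only finitely many elements of $\Gamma$ move some point of a compact fundamental domain by less than a given distance. By conjugation, the displacement $d(p,\gamma p)$ of each non-trivial $\gamma\in\Gamma$ attains a positive minimum, and only finitely many such minimum values lie below any bound. The same holds for $\Gamma'$. We may therefore define
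$$\ell=\min_{\gamma\in\mathcal D,\ p\in S}d(p,\gamma p)>0,\qquad Z_\gamma=\{p:\ d(p,\gamma p)=\ell\}\quad(\gamma\in\mathcal D).$$
The sets $Z_\gamma$ are closed and form a locally finite family. At least one of them is non-empty.

Let $p\in Z_\gamma$, and let $\eta$ be a complete unit-speed geodesic with $\eta(0)=p$ and $\eta(\ell)=\gamma p$. For $0<r<\ell$, the path that follows $\eta$ from $\eta(r)$ to $\gamma p$ and then follows $\gamma\eta$ to $\gamma\eta(r)$ has length $\ell$. By the definition of $\ell$ it is shortest, so it has no corner. Hence $\gamma\eta(r)=\eta(r+\ell)$ for all $r$, and $\eta$ lies in $Z_\gamma$. We call $\eta$ an *axis* of $\gamma$.

A classical argument of Morse and Hedlund [23], [24] shows that $d(p,\gamma^2p)\ge2\ell$. A path from $p$ to $\gamma^2p$ projects to a closed curve of winding number two in the cylinder $S/\langle\gamma\rangle$. After a perturbation that changes its length arbitrarily little, the curve has finitely many double points and splits into simple closed curves. These have winding numbers $0$ or $\pm1$. At least two of them therefore have winding number one, and each of those has length at least $\ell$.

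Thus $\eta$ is shortest on $[0,2\ell]$, and $\gamma p$ is not in the cut locus of $p$. The initial unit vector $V_\gamma(p)$ of the shortest geodesic from $p$ to $\gamma p$ is consequently smooth on a neighborhood of $Z_\gamma$. Its flow lines through $Z_\gamma$ are the axes.

If $V_\gamma(p)=\pm V_\delta(p)$ at a point of $Z_\gamma\cap Z_\delta$, then $\gamma$ and $\delta^{\pm1}$ agree along a geodesic. Both preserve orientation, so they are equal. Hence
$$V_\gamma\text{ and }V_\delta\text{ are transversal on }Z_\gamma\cap Z_\delta\quad\text{whenever }\delta\ne\gamma^{\pm1}. \tag{13}$$

*Step 2: the leading term.* Define
$$a_\gamma(p)=\lim_{t\to0}4\pi t\,e^{\ell^2/(4t)}\tilde k_t(p,\gamma p).$$
By (11), $a_\gamma$ vanishes outside $Z_\gamma$. By (12), its restriction to $Z_\gamma$ is positive and continuous. The symmetry of the heat kernel gives $a_{\gamma^{-1}}=a_\gamma$.

We multiply (10) by $4\pi t\,e^{\ell^2/(4t)}$ and let $t\to0$. By (11) with $\beta=5$, a term with $d(p,\gamma p)\ge2\ell$ is at most $Ce^{-d(p,\gamma p)^2/8}$ for $t\le1$. These bounds are summable, because orbits grow at most exponentially. Dominated convergence gives
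$$\sum_{\gamma\in\mathcal D}\epsilon_\gamma a_\gamma=0\qquad\text{on }S. \tag{14}$$

*Step 3: each $Z_\gamma$ is empty or equal to $S$.* Suppose that $Z_\gamma$ has a boundary point. The flow of $V_\gamma$ consists of local diffeomorphisms that preserve $Z_\gamma$ in both time directions, so it preserves the interior of $Z_\gamma$. The axis through the boundary point thus lies in $\partial Z_\gamma$. Fix a compact arc $c$ of this axis.

Let $\delta\in\mathcal D$ with $\delta\ne\gamma^{\pm1}$. If an open subarc of $c$ lies in $Z_\delta$, then by (13) the axes of $\delta$ through it fill a neighborhood of it. Such a subarc lies in the interior of $Z_\delta$. The closed set $c\cap\partial Z_\delta$ is therefore nowhere dense in $c$.

By local finiteness, some $p\in c$ lies in none of these sets. Every $a_\delta$ with $\delta\ne\gamma^{\pm1}$ is continuous at $p$, and only finitely many are non-zero near $p$. The two remaining terms of (14) add up to $2\epsilon_\gamma a_\gamma$. This function is non-zero at $p$ and vanishes at points arbitrarily close to $p$, contradicting (14). So $Z_\gamma$ has no boundary, and the claim follows because $S$ is connected.

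*Step 4: both surfaces are tori.* The set $\mathcal D_0=\{\gamma\in\mathcal D: Z_\gamma=S\}$ is finite and non-empty. By (14), it meets both $\Gamma$ and $\Gamma'$. Take $\gamma\in\mathcal D_0\cap\Gamma$. Each conjugate of $\gamma$ in $\Gamma$ moves every point by $\ell$, so there are finitely many conjugates. The centralizer of $\gamma$ thus has finite index in $\Gamma$, and it preserves $V_\gamma$. A finite cover of $\mathcal M$ therefore carries a nowhere vanishing vector field, and $\mathcal M$ is a torus. The same argument applies to $\mathcal M'$.

By uniformization, $S$ is conformal to $\mathbb C$. Orientation-preserving conformal automorphisms of $\mathbb C$ without fixed points are translations, so all elements of $\Gamma\cup\Gamma'$ commute. For $\gamma\in\mathcal D_0$, the smooth field $V_\gamma$ and the smooth function $a_\gamma$ therefore descend to both tori. The axes of an element of $\mathcal D_0\cap\Gamma$ foliate $\mathcal M$ by closed geodesics, and likewise for $\mathcal M'$.

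*Step 5: a rational first integral.* Fix $\gamma\in\mathcal D_0$ and write $V=V_\gamma$, $a=a_\gamma$ and $\kappa=\operatorname{div}V$. Let $\perp$ denote rotation by a right angle. Since $V$ is a unit geodesic field,
$$\nabla_VV=0,\qquad\nabla_{V^\perp}V=\kappa V^\perp,\qquad V\kappa+\kappa^2+K=0.$$
Along an axis $\eta$, the function $J(r)=\exp\int_0^r\kappa$ therefore solves the Jacobi equation. It is $\ell$-periodic, because the time-$\ell$ flow of $V$ is the area-preserving map $\gamma$. The Jacobi solution that vanishes with unit slope at $r$ takes at $r+\ell$ the value
$$J(r)J(r+\ell)\int_r^{r+\ell}J^{-2}=J(r)^2\int_0^\ell J^{-2}.$$
By (12), $a(\eta(r))$ is a constant multiple of $1/J(r)$. Hence $Va=-\kappa a$.

Now take any unit-speed geodesic and write its velocity as $v=\cos\vartheta\,V+\sin\vartheta\,V^\perp$. Where $\sin\vartheta\ne0$, differentiating $\langle v,V\rangle$ gives $\dot\vartheta=-\kappa\sin\vartheta$. It follows that
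$$\begin{aligned}\frac{d}{dt}(a\cot\vartheta)&=\big(-\kappa a\cos\vartheta+\sin\vartheta\,V^\perp a\big)\cot\vartheta+\frac{\kappa a}{\sin\vartheta}\\&=\kappa a\sin\vartheta+\cos\vartheta\,V^\perp a=\langle v^\perp,\nabla a\rangle.\end{aligned}$$
This computation is a special case of the commutator formula of Pestov and Uhlmann [25]. Summing it over $\mathcal D_0$ and using (14), we find that
$$I(v)=\sum_{\gamma\in\mathcal D_0}\epsilon_\gamma a_\gamma\frac{\langle v,V_\gamma\rangle}{\langle v,V_\gamma^\perp\rangle}$$
is constant along geodesics. The terms of $\gamma$ and $\gamma^{-1}$ are equal. By (13), all other terms have their poles in different directions, so $I$ is non-constant on every tangent plane. It descends to both tori, which are therefore exceptional. ∎

### D. Proof of Theorem 3

*The signatures agree.* Let $\omega=e^{2\pi i/5}$. Let $\mathcal H_{p,q}$ be the space of functions satisfying
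$$u(x+2\pi,y)=\omega^pu(x,y),\qquad u(x,y+2\pi)=\omega^qu(x,y),$$
with the inner product of $L^2([0,2\pi]^2,\rho\,dx\,dy)$. Set $s_t^{p,q}=\sum e^{-t\lambda}|u|^2$, where the sum runs over an orthonormal eigenbasis of $\mathcal L$ in $\mathcal H_{p,q}$. This function is $2\pi$-periodic in both variables. Decomposing $L^2(\mathcal M_\pm)$ under the group $2\pi\mathbb Z^2/\Gamma_\pm$ shows that the signature of $\mathcal M_\pm$ is
$$s_t^\pm=\frac15\sum_{j=0}^4s_t^{\,j,\pm2j}. \tag{15}$$
The terms with $j=0$ coincide. It remains to show that $s_t^{p,q}=s_t^{p,-q}$ when $\omega^p$ and $\omega^q$ are not real.

The equation $\mathcal Lu=\lambda u$ is equivalent to $(H_1+H_2)u=0$, where
$$H_1=-\partial_x^2-\lambda\big(7+\varphi(x)\big),\qquad H_2=-\partial_y^2-\lambda c\,\varphi(y).$$
With multipliers $\omega^p$ and $\omega^q$, these operators are self-adjoint on the unweighted space $L^2[0,2\pi]$, bounded below, and have discrete spectrum. Their eigenvalues are simple. Indeed, the conjugate of an eigenfunction solves the same second-order equation with a different multiplier.

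The $\lambda$-eigenspace of $\mathcal L$ in $\mathcal H_{p,q}$ thus has a basis of products $X_\mu(x)Y_\mu(y)$, where $H_1X_\mu=\mu X_\mu$, $H_2Y_\mu=-\mu Y_\mu$, and the values $\mu$ are distinct. For $\mu\ne\nu$, we have both $X_\mu\perp X_\nu$ and $Y_\mu\perp Y_\nu$. Since $\rho$ is a function of $x$ plus a function of $y$, the products are also orthogonal with weight $\rho$.

The products $X_\mu\overline{Y_\mu}$ form the corresponding basis in $\mathcal H_{p,-q}$. They have the same moduli, and hence the same norms. Therefore $s_t^{p,q}=s_t^{p,-q}$, and (15) gives $s_t^+=s_t^-$.

*The networks agree.* Both tori are Riemannian coverings of $\mathcal B=\mathbb R^2/2\pi\mathbb Z^2$, and their signatures are pullbacks of one function on $\mathcal B$. Diffusion and point-wise maps commute with pullback, and means are preserved by it. Induction over the layers shows that all outputs agree, including the pooled ones.

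For $c=1$, the swap $R(x,y)=(y,x)$ preserves the metric and maps $\Gamma_+$ onto $\Gamma_-$. Hence $s_t^+\circ R=s_t^-=s_t^+$. Since $R$ is an isometry of $\mathcal B$, every layer preserves this symmetry.

*There is no isometry.* An isometry from $\mathcal M_+$ to $\mathcal M_+$ or $\mathcal M_-$ lifts to a conformal or anticonformal bijection of the plane, that is, to a similarity $z\mapsto Az+b$. The matrix $A$ maps $\Gamma_+$ onto the target lattice. The lattices have equal covolume, so $A$ is orthogonal and $\rho(Az+b)=\rho(z)$.

The Fourier frequencies of $\rho$ of length one are $(\pm1,0)$ and $(0,\pm1)$, so $A$ is a signed permutation matrix. If $c=2$, the moduli of their coefficients force $A$ to be diagonal. In either case, each coordinate yields an identity $\varphi(\pm x+\beta)=\varphi(x)$. The first harmonic forces $\beta\in2\pi\mathbb Z$, and the second then forces the plus sign.

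Thus $b\in2\pi\mathbb Z^2$, and either $A$ is the identity, or $c=1$ and $A=R$. For $c=2$, no isometry maps $\mathcal M_+$ to $\mathcal M_-$, since $\Gamma_+\ne\Gamma_-$. For $c=1$, the matrix $R$ does not preserve $\Gamma_+$, so every isometry of $\mathcal M_+$ is a translation by an element of $2\pi\mathbb Z^2$. Such a translation can map $(x,y)$ to $(y,x)$ only if $x-y\in2\pi\mathbb Z$. ∎
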